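\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\res}[1]{\left\langle #1\right\rangle}
\newcommand{\bv}[1]{\boldsymbol{#1}}

\title{Resolution of the finite Markov moment problem\\ by triangularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gosse and Runborg that $2n$ distinct
values $x_j,y_j$ can be recovered from the moments
$m_k=\sum_j(x_j^k-y_j^k)$, $1\le k\le 2n$, as the generalized eigenvalues of
two Hankel pencils. An explicit change of bases makes each pencil triangular.
The only tools are a logarithmic derivative and the remainder theorem, and the
only assumption needed is that $x_i\ne y_j$ for all $i,j$.

\medskip\noindent
\emph{Key words:} Inverse problems, Markov's moment problem, Hankel pencils.

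\noindent\emph{MSC:} 65J22, 44A60.
\end{abstract}

\section*{R\'esum\'e}

Nous donnons une preuve courte du th\'eor\`eme de Gosse et Runborg sur
l'inversion d'un syst\`eme de $2n$ moments de Markov, sous la seule hypoth\`ese
$x_i\ne y_j$ pour tous $i,j$. Elle consiste \`a trigonaliser explicitement deux
faisceaux de Hankel.

\section*{Version fran\c{c}aise abr\'eg\'ee}

Soient $p$ et $q$ les polyn\^omes unitaires de racines respectives $x_j$ et
$y_j$. Il est classique que les nombres $a_k$ d\'efinis par (\ref{syst}) sont
les coefficients de $q/p$ \`a l'infini (Lemme~\ref{coeff}). Dans les deux bases
form\'ees des produits partiels des facteurs de $p$, pris depuis la gauche et
depuis la droite, le faisceau $A_2-uA_1$ devient triangulaire, de diagonale
$(x_j-u)q(x_j)$ (Lemme~\ref{triang}). Si $p$ et $q$ sont sans racine commune,
ses valeurs propres sont donc les $x_j$. On obtient les $y_j$ par sym\'etrie
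(Th\'eor\`eme~\ref{main}).

\section{Introduction}

Markov's moment problem asks for a bounded density with finitely many prescribed
moments; see \cite{KN} for the general theory. If the density is the indicator
function of $n$ disjoint intervals $[y_j,x_j]$, and its moment of order $k-1$ is
multiplied by $k$, the task is to recover the endpoints from
\begin{equation}\label{mom}
 m_k=\sum_{j=1}^n\bigl(x_j^k-y_j^k\bigr),\qquad k=1,\dots,2n.
\end{equation}
Below, the $x_j$ and $y_j$ are arbitrary real numbers, in any
order.\footnote{In terms of the unknowns $u_k$ of \cite[eq.~(1)]{GR},
$x_j=u_{2j}$ and $y_j=u_{2j-1}$. Section~2.2 of \cite{GR} names them the other
way round, but its computations use the signs in (\ref{mom}).}

Building on work of Korobov, Sklyar and Fardigola \cite{KS,SF}, Gosse and
Runborg \cite{GR0} arrived at the following algorithm.
\begin{enumerate}
\item Compute $a_1,\dots,a_{2n}$ and $b_1,\dots,b_{2n}$ successively from
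\begin{equation}\label{syst}
 ka_k-\sum_{l=1}^{k-1}m_{k-l}a_l=m_k,\qquad
 kb_k+\sum_{l=1}^{k-1}m_{k-l}b_l=-m_k.
\end{equation}
These are the rows of the triangular systems $A\bv a=\bv m$ and
$B\bv b=-\bv m$ of \cite{GR}.
\item Form the $n\times n$ Hankel matrices
\[
 A_1=(a_{i+j-1}),\quad A_2=(a_{i+j}),\quad
 B_1=(b_{i+j-1}),\quad B_2=(b_{i+j}).
\]
\item Return the generalized eigenvalues $u$ of
\begin{equation}\label{eig}
 A_2\bv v=uA_1\bv v,\qquad B_2\bv v=uB_1\bv v.
\end{equation}
\end{enumerate}
The main theorem of \cite{GR} states that, when the $2n$ values are distinct,
the output consists of the $x_j$ and the $y_j$. Its proof goes through Newton's
relations and four lemmas on Toeplitz and Vandermonde matrices. In \cite{GR2}
the same authors treat a more general problem, including degenerate data, by
analysing its whole solution set. There they identify the $a_k$ as the
coefficients of a rational function, using the exponential transform that goes
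back to Markov. Our Lemma~\ref{coeff} is that fact \cite[Lemma~2]{GR2}, with
its short proof by differentiation.

From this point, the shortest earlier route we know is the one familiar from
Prony's method \cite{HS,GMV}. One expands the rational function in partial
fractions, computes the residues, writes $a_k$ as a weighted power sum, factors
the Hankel matrices through a Vandermonde matrix, and uses the invertibility of
that matrix. Repeated poles need a further argument. For $\det A_1$ this is
carried out in \cite[(1.18)--(1.25)]{HT}, followed by a passage to the limit.

We replace all of those steps by one observation, Lemma~\ref{triang}: in
suitable bases, each entry of the pencil on or below the diagonal comes from a
fraction in which the whole denominator, or all but one linear factor of it,
cancels. We never divide by $x_i-x_j$, so repeated values need no separate
treatment.

It is this argument that we offer, and not the determinant formula it yields,
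which is a form of the classical relation between Hankel determinants and
resultants \cite[Section~1.2]{HT}. The bases are those of Newton interpolation,
and similar row and column operations are standard for Schur functions of a
difference of alphabets \cite{L}. The next section uses no result from any of
these works.

\section{Analysis of the algorithm}

For a rational function $R(z)$, let $\res{R}$ be the coefficient of $z^{-1}$ in
its expansion for large $|z|$. It depends linearly on $R$. For every polynomial
$h$ and every number $x$,
\begin{equation}\label{rules}
 \res{h}=0,\qquad \res{\frac{h(z)}{z-x}}=h(x).
\end{equation}
The second rule is the remainder theorem: $h(z)/(z-x)$ differs by a polynomial
from $h(x)/(z-x)=h(x)(z^{-1}+xz^{-2}+\cdots)$. Throughout, we put
\[
 p(z)=\prod_{j=1}^n(z-x_j),\qquad q(z)=\prod_{j=1}^n(z-y_j).
\]

\subsection{Reformulation of the first step}

\begin{lemma}\label{coeff}
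If (\ref{mom}) and (\ref{syst}) hold, then $a_k=\res{z^{k-1}q/p}$ for
$k=1,\dots,2n$.
\end{lemma}

\begin{proof}
Write $R=q/p=1+\sum_{k\ge1}\alpha_kz^{-k}$ for large $|z|$, and define $m_k$ by
(\ref{mom}) for all $k\ge1$. Taking the logarithmic derivative of $R$ gives
\[
 -zR'=R\sum_{j=1}^n\Bigl(\frac{z}{z-x_j}-\frac{z}{z-y_j}\Bigr)
     =R\sum_{k\ge1}m_kz^{-k}.
\]
Comparing coefficients of $z^{-k}$, we get
$k\alpha_k=m_k+\sum_{l=1}^{k-1}m_{k-l}\alpha_l$. This is the recursion
(\ref{syst}) that determines $a_k$, so $a_k=\alpha_k$ for $k\le 2n$.
\end{proof}

\subsection{The triangular form behind the algorithm}

Collect the factors of $p$ from the left and from the right:
\[
 f_i(z)=\prod_{k<i}(z-x_k),\qquad g_j(z)=\prod_{k>j}(z-x_k),
 \qquad 1\le i,j\le n.
\]
Let $F$ and $G$ be the $n\times n$ matrices whose columns list the coefficients
of $f_1,\dots,f_n$ and of $g_1,\dots,g_n$ in the basis $1,z,\dots,z^{n-1}$.
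These polynomials are monic, of degrees $0,\dots,n-1$ and $n-1,\dots,0$
respectively. Hence $\det F=1$ and $\det G=(-1)^{n(n-1)/2}$.

\begin{lemma}\label{triang}
If (\ref{mom}) and (\ref{syst}) hold, then for every $u$ the matrix
$T=F^T(A_2-uA_1)G$ is upper triangular, with $T_{jj}=(x_j-u)\,q(x_j)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{coeff}, the $(i,j)$ entry of $A_2-uA_1$ is
$\res{z^{i-1}z^{j-1}(z-u)q/p}$. By linearity,
\[
 T_{ij}=\res{\frac{f_i\,g_j}{p}\,(z-u)\,q}.
\]
If $i>j$, then $f_ig_j$ contains every factor of $p$, so $f_ig_j/p$ is a
polynomial. If $i=j$, then $f_ig_j/p=1/(z-x_j)$. The two rules (\ref{rules})
give $T_{ij}=0$ in the first case and $T_{jj}=(x_j-u)q(x_j)$ in the second.
\end{proof}

\subsection{Conclusion}

The theorem of \cite{GR} can now be read off the diagonal.

\begin{theorem}\label{main}
Let $m_k$ be given by (\ref{mom}) and $a_k,b_k$ by (\ref{syst}). Suppose that
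$x_i\ne y_j$ for all $i,j$, as is the case when all $2n$ values are distinct.
Then $A_1$ and $B_1$ are invertible, and the generalized eigenvalues of the two
problems (\ref{eig}), counted with algebraic multiplicity, are exactly
$x_1,\dots,x_n$ and $y_1,\dots,y_n$ respectively.
\end{theorem}

\begin{proof}
Taking determinants in Lemma~\ref{triang} gives
\begin{equation}\label{det}
 \det(A_2-uA_1)=c\prod_{j=1}^n(x_j-u),\qquad
 c=(-1)^{n(n-1)/2}\prod_{j=1}^nq(x_j).
\end{equation}
By hypothesis $c\ne0$, so the roots of this determinant are exactly the $x_j$.
The coefficient of $(-u)^n$ shows that $\det A_1=c\ne0$. Exchanging the $x_j$
with the $y_j$ turns $m_k$ into $-m_k$, and so by (\ref{syst}) turns $a_k$ into
$b_k$. This proves the statement for $B_1$ and $B_2$.
\end{proof}

The hypothesis cannot be weakened. Identity (\ref{det}) holds without it, so if
some $x_i$ equals some $y_j$, then $A_2-uA_1$ is singular for every $u$.

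As an illustration, take the intervals $[0,1]$ and $[2,3]$. Then
$\bv m=(2,6,20,66)^T$, $\bv a=(2,5,14,41)^T$, and Lemma~\ref{triang} reads
\[
 \begin{pmatrix}1&0\\-1&1\end{pmatrix}
 \begin{pmatrix}5-2u&14-5u\\14-5u&41-14u\end{pmatrix}
 \begin{pmatrix}-3&1\\1&0\end{pmatrix}
 =\begin{pmatrix}-(1-u)&5-2u\\0&3(3-u)\end{pmatrix}.
\]
The right endpoints $1$ and $3$ appear on the diagonal.

\end{document}
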